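# A Sharp Query Threshold for Clustering with Global Distance-Weak Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance-weak oracles of Kim and Ghosh answer "not-sure" on two points of one cluster that are more than $2\rho$ cluster radii apart, and on certain pairs from different clusters. Their recovery guarantees require a point within $2\rho-1$ radii of every cluster center. We determine how far this constant can be raised for the global oracle, for $1/2<\rho<1$ and Euclidean $k$-clusterings with margin $1+\varepsilon$ around the cluster means. Suppose that each cluster has a point within $c$ radii of its mean, and that the oracle's answers, taken together, determine the clustering. Then $\mathrm{poly}(k,1/\varepsilon)$ queries suffice if and only if
$$\rho>1/\sqrt2\qquad\text{or}\qquad c<\sqrt2\,\rho-\sqrt{1-2\rho^2}.$$
Near this threshold we find the optimal degree of the polynomial up to a constant factor. At and beyond it, four clusters with $\varepsilon=\Theta(1/\log n)$ can require $\Omega(n/\log^3n)$ queries on $n$ points, whereas polylogarithmically many suffice with a perfect oracle. The upper bound also holds for every local oracle, and the lower bound for sufficiently weak local oracles.

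## 1 Introduction

A data set often admits many reasonable clusterings, and its geometry alone does not say which one a user wants. Semi-supervised methods resolve this ambiguity with feedback, commonly about whether two points belong together [2]. Such feedback is costly, so the number of questions matters.

In the semi-supervised active clustering (SSAC) framework of Ashtiani et al. [1], a clustering with margin $\gamma=1+\varepsilon$ is recovered from $O(k\log n+\varepsilon^{-4}k^2\log k)$ same-cluster queries. Kim and Ghosh [9, 10] let the oracle abstain, and introduced a *global* and a *local* rule for when it does so. They assume that every cluster of radius $r$ has a good point within distance $cr$ of its center. Apart from a slack term, $c=2\rho-1$ for the global oracle and $c=\min\{2\rho-1,\gamma-\nu+1\}$ for the local one. We know of no published lower bound specific to these oracles. The exponential lower bounds of Bressan et al. [5, 6] concern perfect oracles and more general notions of margin. The weak oracles of Bateni et al. [3] return corrupted distances and form a different model.

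We study the following question: "How far from the center can the good point be before a few queries stop being enough?" For $1/2<\rho\le1/\sqrt2$, put
$$c^*(\rho)=\sqrt2\,\rho-\sqrt{1-2\rho^2}.$$
The global oracle has three regimes.

| Position of the good point | Do the answers determine the clustering? | Queries needed when they do |
|---|---|---|
| $c\le2\rho-1$ | always | $\mathrm{poly}(k,1/\varepsilon)$ |
| $2\rho-1<c<c^*(\rho)$ | not always, if $\gamma\le2\rho$ | $\mathrm{poly}(k,1/\varepsilon)$ |
| $c\ge c^*(\rho)$ | not always, if $\gamma\le2\rho$ | $k^{\Omega_\rho(1/\varepsilon)}$, for $k\ge4$ and small $\varepsilon$ |

For $\rho>1/\sqrt2$ the second regime extends to $c=1$, where no good point is assumed. At $\rho=0.7$, the original constant is $0.4$ and the threshold is about $0.85$.

Both sides of the threshold come from one packing problem: how many points of a cluster can be incomparable with the good point and with each other? Below the threshold this number is bounded, and our algorithm reconstructs all of the oracle's answers with a number of queries independent of $n$ and of the dimension. At the threshold it becomes unbounded, and we build hard instances from the extremal configurations.

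## 2 Problem Setting

Let $\mathcal X\subset\mathbb R^m$ have $n$ points. For a nonempty $S\subseteq\mathcal X$, write $\mu(S)$ for its mean and $r(S)=\max_{x\in S}\|x-\mu(S)\|$ for its radius. Balls $B(y,R)$ are closed. Throughout,
$$k\ge2,\qquad \tfrac12<\rho<1,\qquad 0<c\le1,\qquad 0<\varepsilon\le1,\qquad \gamma=1+\varepsilon,\qquad \kappa=1-\tfrac1{4\rho^2}.$$
The theorems of [9] are vacuous for $\rho\le1/2$.

**Definition 1 (Admissible clustering).** A partition $\mathcal C$ of $\mathcal X$ into $k$ nonempty clusters is *admissible* if every $C\in\mathcal C$ satisfies the following.

- *Center-based:* each point of $C$ is closer to $\mu(C)$ than to any other cluster mean.
- *Margin:* $\|y-\mu(C)\|>\gamma\,r(C)$ for all $y\in\mathcal X\setminus C$.
- *Good point:* some $x^*\in C$ has $\|x^*-\mu(C)\|\le c\,r(C)$.

**Definition 2 (Distance-weak oracles [9]).** For $x\in C$ and $y\in C'$, the answer is $Q(x,y)=0$ ("not-sure") in these cases.

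- *Both oracles:* $C=C'$ and $\|x-y\|>2\rho\,r(C)$.
- *Global oracle:* $C\ne C'$, and either $\|x-\mu(C)\|>\rho\,r(C)$ or $\|y-\mu(C')\|>\rho\,r(C')$.
- *Local oracle with parameter $\nu\ge1$:* $C\ne C'$ and $\|x-y\|<(\nu-1)\min\{\|x-\mu(C)\|,\|y-\mu(C')\|\}$.

Otherwise $Q(x,y)=1$ if $C=C'$, and $Q(x,y)=-1$ if $C\ne C'$.

We call the function $Q$ the *answer table*. The pairs with $Q=1$ form the *yes-graph*.

**Definition 3 (Identifiable clustering).** An admissible clustering is *identifiable* if no other admissible clustering of $\mathcal X$ has the same answer table.

Each component of the yes-graph lies within a cluster. Hence an admissible clustering whose yes-graph has exactly $k$ components is identifiable.

**Problem Formulation.** An algorithm receives $\mathcal X$, $k$, $\varepsilon$, $c$, and the type and parameters of the oracle. It may be randomized and adaptive, and it must recover each identifiable clustering with probability at least $2/3$. Its cost is its worst-case number of queries.

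The results are governed by the *gap*
$$g(\rho,c)=2\rho^2-1+s^2,\qquad\text{where } s=\frac{\max\{0,\;4\rho^2-1-c^2\}}{2c}.$$
The gap is nonincreasing in $c$, and it is positive when $\rho>1/\sqrt2$. For $\rho\le1/\sqrt2$, put $\beta=\sqrt{1-2\rho^2}$. Then
$$g>0\iff s>\beta\iff(c+\beta)^2<2\rho^2\iff c<c^*(\rho).\tag{1}$$

## 3 SSAC below the Threshold

Assume $g>0$, and set
$$T=\Big\lceil\frac4{\min\{g,1/8\}}\Big\rceil,\qquad\alpha=\frac1{6k^2T},\qquad\theta=\frac{\varepsilon}{8T},\qquad\eta=1-c.$$

As in [1, 9], we obtain a cluster as a ball around a sample mean. The difficulty is that the sampled points which the oracle can assign may be a biased part of the cluster. We therefore guess the missing part and keep a list of candidates. Enumerating means of subsamples is a standard device in $k$-means approximation [8, 11, 4].

For a set $S$, let $G(S)$ be the graph on $S$ that joins points at distance at most $2\rho\,r(S)$. It is computed without queries. If $S$ is a cluster, it is the yes-graph on $S$.

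> **Algorithm 1: Reconstruction of the answer table**
>
> Set $U=\mathcal X$ and $\mathcal L=\emptyset$.
>
> **Phase 1.** While $U\ne\emptyset$, for at most $kT$ rounds:
>
> 1. Draw $z$ uniformly from $U$. Add the output of Candidates$(U,z)$ to $\mathcal L$.
> 2. For each $S\in\mathcal L$ containing $z$, let $H_S$ be the component of $z$ in $G(S)$. For every $S'\in\mathcal L$ with $z\in S'$ and $H_S\not\subseteq S'$, query one edge of $H_S$ with exactly one endpoint in $S'$. If all the answers for this $S$ are $1$, delete $H_S$ from $U$.
>
> **Phase 2.** Compute the answer table from $\mathcal L$ by interpolation (Lemma 4).

> **Algorithm 2: Candidates$(U,z)$**
>
> 1. Compute the set $\mathcal R$ of candidate radii for $z$ (Lemma 2).
> 2. Draw a multiset $Z$ of $\lceil8/(\alpha\theta)^2\rceil$ independent uniform points of $U$, and query all its pairs.
> 3. Set $\mathcal A=\{\emptyset\}$. For each mean $y$ of a $512T$-tuple from $Z$, with repetitions allowed, and each $R\in\mathcal R$, put $K=\mathcal X\cap B(y,(1-3\eta/4)R)$. If $K\neq\emptyset$, query every $x\in Z$ against its nearest point in $K$, and add to $\mathcal A$ the set of those $x$ that receive $1$.
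> 4. For each $A\in\mathcal A$, each union $W$ of at most $T$ components of the yes-graph on $Z$ with $A\cup W\neq\emptyset$, and each $R\in\mathcal R$, form $\mathcal X\cap B(\mu(A\cup W),(1+\varepsilon/4)R)$. Means count multiplicities in $Z$.
>
> **Output:** the nonempty sets from step 4, together with $\{z\}$.

**Theorem 1.** *Let $g(\rho,c)>0$, and let the oracle be global, or local with any $\nu\ge1$. For every admissible clustering, Algorithm 1 asks at most $(kT/\varepsilon)^{O(T)}$ queries, where $T=O(1+1/g)$, and outputs the entire answer table with probability at least $2/3$. In particular, this many queries recover every identifiable clustering. The implied constants are absolute.*

*Sketch of Proof.* A packing bound shows that the sampled points of a cluster which are out of reach of its good point lie in at most $T$ components. When the good point is needed, a coarse estimate of the center traps it in a subset $K$ of the cluster, and nearest neighbors in $K$ serve as well as the good point itself. Phase 1 therefore lists every cluster. The answer table then lies in a known vector space of dimension at most $|\mathcal L|^2$. The full proof is in Appendix A.

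**Remark 1.** A majority vote over $O(\log(1/\delta))$ runs reduces the failure probability to $\delta$. We bound queries only. In general we pass from the table to the clustering by exhaustive search, although if the yes-graph has $k$ components we simply output them.

The original constant $2\rho-1$ marks the point up to which identifiability is automatic.

**Proposition 1.** *If $c\le2\rho-1$, then for either oracle every admissible clustering is identifiable and is recovered with $(k/\varepsilon)^{O(1)}$ queries. If $c>2\rho-1$ and $\gamma\le2\rho$, then for every $k\ge2$ some admissible clustering is not identifiable, both for the global oracle and for local oracles with $\nu\ge1+3/\kappa$.*

The proof is in Appendix C. The first statement covers the hypotheses of both theorems of [9], without their slack term or their condition on $\nu$.

## 4 Lower Bound at the Threshold

Consider a regular simplex with one heavily weighted vertex, the *hub*, and $t$ equally weighted vertices, the *spokes*. We can choose the weights so that the edges are just too long for the oracle to answer. For $\rho\le1/\sqrt2$, the distance from the hub to the mean then tends to $c^*(\rho)$ radii as $t\to\infty$. The hub is thus a good point that cannot be compared with any spoke. We use this configuration to hide the assignment of spokes to clusters.

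**Theorem 2.** *Let $k\ge4$ and $q=\lfloor k/2\rfloor$. Let $t\ge2^{12}$ be an integer such that*
$$g(\rho,c)\le\frac1{4t}\qquad\text{and}\qquad\varepsilon\le\frac{\kappa}{12t}.$$
*Let the oracle be global, or local with $\nu\ge1+3/\kappa$. There is a set of $n=\Theta(kt^3q^{t/7}/\kappa)$ points in dimension $O(kt)$, with a family of identifiable clusterings, on which every algorithm with success probability $2/3$ needs at least $\frac14q^{t/7}$ queries. Moreover, every cluster of these clusterings contains a point that receives the answer $1$ against all of its members.*

*Sketch of Proof.* A secret codeword assigns the spokes to clusters. For every codeword we add light points, called *keys*. The keys of the true codeword connect the clusters, which makes the clustering identifiable. Every other key falls into a cluster fixed in advance, where its answers do not depend on the secret. An algorithm must therefore search for a key of the true codeword. The full proof is in Appendix B.

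**Corollary 1 (Sharp threshold).** *Fix $\rho$ and $c$, and let the oracle be global, or local with $\nu\ge1+3/\kappa$.*

1. *If $\rho>1/\sqrt2$ or $c<c^*(\rho)$, then $\mathrm{poly}(k,1/\varepsilon)$ queries recover every identifiable clustering.*
2. *Otherwise no bound polynomial in $k$, $1/\varepsilon$, $m$ and $\log n$ is possible. For infinitely many $n$, identifiable instances with $k=4$, $m=O(\log n)$ and $\varepsilon=\Theta(1/\log n)$ require $\Omega(n/\log^3n)$ queries.*
3. *If $0<g\le2^{-14}$, the infimum of the degrees $D$ for which $O_{\rho,c}((k/\varepsilon)^D)$ queries suffice is $\Theta(1/g)$, with absolute constants.*

*Proof.* Part 1 follows from Theorem 1 and (1). In part 2 we have $g\le0$, so Theorem 2 applies for every $t\ge2^{12}$ with $k=4$ and $\varepsilon=\kappa/(12t)$. Here $\log n=\Theta(t)$. For part 3, Theorem 1 gives the upper bound. For the lower bound, take $t=\lfloor1/(4g)\rfloor$ and $\varepsilon=\kappa/(12t)$, and let $k\to\infty$. Theorem 2 gives $D\ge t/7$. ∎

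**Remark 2.** For fixed $\rho<1/\sqrt2$, the degree grows as $1/(c^*(\rho)-c)$ near the threshold. At $\rho=1/\sqrt2$ it grows as $(1-c)^{-2}$. With $c=1$, it grows as $1/(\rho-1/\sqrt2)$ when $\rho\downarrow1/\sqrt2$. The instances in part 2 are solved with $O(\log^4n)$ queries to a perfect oracle [1], so their difficulty is caused by the not-sure answers.

## 5 Conclusion and Future Work

For the global oracle with $1/2<\rho<1$, the position of the good point has two separate effects. Up to $2\rho-1$ radii from the center, it guarantees that the answers determine the clustering. Exactly when the gap is positive, it guarantees that any clustering they determine can be found with polynomially many queries. Our lower bound does not cover $k\le3$ or local oracles with $\nu<1+3/\kappa$. We also leave open the time needed to turn an answer table into a clustering when $c>2\rho-1$.

## Appendix A: Proof of Theorem 1

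Call a subset of a cluster $C$ *scattered* if its pairwise distances all exceed $2\rho\,r(C)$. The first lemma adapts the variance argument behind Rankin's packing bound [13].

**Lemma 1.**

(a) *A scattered set containing a good point has at most $T$ points. Consequently, the yes-graph has at most $kT$ components.*

(b) *Either every scattered set has at most $T$ points, or $\eta^2\ge1/(8T)$.*

*Proof.* Singleton clusters are trivial, so normalize $\mu(C)=0$ and $r(C)=1$. If $x_1,\dots,x_t$ are scattered and have mean $\bar x$, then
$$1-\|\bar x\|^2\ \ge\ \frac1t\sum_i\|x_i\|^2-\|\bar x\|^2\ =\ \frac1{2t^2}\sum_{i,j}\|x_i-x_j\|^2\ \ge\ 2\rho^2\Big(1-\frac1t\Big).$$
Hence
$$t\,(2\rho^2-1+\|\bar x\|^2)\le2\rho^2<2.\tag{2}$$

(a) Suppose $x^*,x_1,\dots,x_t$ are scattered, with $t\ge1$. Then
$$4\rho^2<\|x_i-x^*\|^2\le1+c^2-2\langle x_i,x^*\rangle.$$
Averaging over $i$ gives $2c\|\bar x\|>4\rho^2-1-c^2$, so $\|\bar x\|\ge s$. By (2), $t<2/g\le T/2$, and so $t+1\le T$. For the consequence, note that $x^*$ together with one point from each other component within $C$ is a scattered set.

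(b) Let $g_0=\min\{g,1/8\}$. If $2\rho^2-1\ge g_0/2$, then (2) gives $t\le4/g_0\le T$. Otherwise $s^2>g_0/2$. If $c\le1/2$, the bound on $\eta$ is immediate. If $c>1/2$, then
$$\sqrt{g_0/2}<s\le2(2\rho^2-1)+(1-c^2)\le g_0+2\eta\le\sqrt{g_0/8}+2\eta.$$
Thus $\eta^2\ge g_0/32\ge1/(8T)$. ∎

**Lemma 2.** *Given $z\in\mathcal X$, one can compute without queries a set $\mathcal R$ of $O(k/(\varepsilon\theta))$ numbers with the following property. If the cluster $C$ of $z$ has radius $r>0$, then some $R\in\mathcal R$ satisfies $r\le R\le(1+\theta)r$.*

*Proof.* Let $I=\{\lfloor\log_2\|x-z\|\rfloor:x\in\mathcal X\setminus\{z\}\}$ and $\Delta=\max_{x\in C}\|x-z\|$. We have $\Delta/2\le r\le2\Delta$.

Consider another cluster $C'$, and put $d=\min_{y\in C'}\|y-z\|$. The margin of $C'$ gives $d>\varepsilon\,r(C')$. All distances from $z$ to $C'$ therefore lie in $[d,d+2r(C')]\subseteq[d,3d/\varepsilon]$. So $C'$ contributes at most $2+\log_2(3/\varepsilon)\le4/\varepsilon$ elements to $I$.

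Only the other clusters contribute elements larger than $i=\lfloor\log_2\Delta\rfloor$. Hence $i$ is among the $\lceil4k/\varepsilon\rceil$ largest elements of $I$, and $r\in[2^{i-1},2^{i+2}]$. For each of these largest elements $i'$, put into $\mathcal R$ the numbers $2^{i'-1}(1+\theta)^j$ with $0\le j\le\lceil\log_{1+\theta}8\rceil$. ∎

**Lemma 3.** *Algorithm 2 asks $(kT/\varepsilon)^{O(T)}$ queries and outputs $(kT/\varepsilon)^{O(T)}$ sets. If the cluster $C$ of $z$ satisfies $C\subseteq U$ and $|C|\ge\alpha|U|$, then $C$ is output with probability at least $1-\alpha$.*

*Proof.* Both $|Z|$ and $|\mathcal R|$ are $(kT/\varepsilon)^{O(1)}$. Moreover, $|\mathcal A|\le1+|Z|^{512T}|\mathcal R|$, and there are at most $(|Z|+1)^T$ choices of $W$. This gives both counts.

Write $\mu=\mu(C)$ and $r=r(C)$. Since $\{z\}$ is always output, assume $r>0$, and fix $R$ as in Lemma 2. We use the standard fact that the mean of $j$ independent draws from a distribution on $B(\mu,r)$ has expected squared distance at most $r^2/j$ from the mean of that distribution [8, 12].

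Let $Z_C$ be the part of $Z$ in $C$. By Chebyshev's inequality, $|Z_C|<\alpha|Z|/2$ has probability at most $4/(\alpha|Z|)\le\alpha/2$. Conditioned on any size of at least $\alpha|Z|/2$, Markov's inequality bounds the probability of $\|\mu(Z_C)-\mu\|>\theta r$ by $2/(\alpha|Z|\theta^2)\le\alpha/4$. So with probability at least $1-\alpha$,
$$Z_C\ne\emptyset\qquad\text{and}\qquad\|\mu(Z_C)-\mu\|\le\theta r.\tag{3}$$

Assume (3). Points of $C$ are within $(1+\varepsilon/4)r$ of $\mu(Z_C)$. All other points are at distance more than $(1+3\varepsilon/4)r\ge(1+\varepsilon/4)R$ from it. It therefore suffices to show that $Z_C$ occurs as $A\cup W$ in step 4.

If every scattered set has at most $T$ points, then $Z_C$ is a union of at most $T$ components, and we take $A=\emptyset$.

Otherwise Lemma 1(b) gives $\eta\ge(8T)^{-1/2}\ge1/T$, so $\theta\le\eta/8$. Apply the sampling fact to the uniform distribution on $Z_C$. Some $512T$-tuple has its mean $y$ within $r/\sqrt{512T}\le\eta r/8$ of $\mu(Z_C)$, and thus $\|y-\mu\|\le\eta r/4$.

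Consider the sets $K$ and $A$ that step 3 forms from $y$ and $R$. The good point $x^*$ lies in $K$, because $\|x^*-y\|\le(1-3\eta/4)r$. Also $K\subseteq C$, because each $x\in K$ has
$$\|x-\mu\|\le(1-3\eta/4)(1+\eta/8)r+\eta r/4\le r.$$
It follows that $A\subseteq Z_C$. Moreover, $A$ contains every $x\in Z_C$ with $\|x-x^*\|\le2\rho r$, since the nearest point of $K$ is at least as close to $x$ as $x^*$ is.

Let $W$ be the union of the components of the yes-graph on $Z$ that meet $Z_C\setminus A$. Then $Z_C=A\cup W$. Choose one point of $Z_C\setminus A$ from each of these components. Together with $x^*$, the chosen points form a scattered set. By Lemma 1(a), there are at most $T$ such components. ∎

**Lemma 4.** *Given a list $\mathcal L$ of sets that includes every cluster, the answer table can be computed with at most $|\mathcal L|^2$ queries.*

*Proof.* For $S,S'\in\mathcal L$ equal or disjoint, define $Q_{S,S'}:\mathcal X^2\to\mathbb R$ as follows. On $S\times S'$ it is the answer that Definition 2 prescribes when $S$ and $S'$ are clusters. Elsewhere it is zero. These functions are known without queries, and
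$$Q=\sum_{S,S'\in\mathcal C}Q_{S,S'}.$$
So $Q$ lies in a known space of dimension $d\le|\mathcal L|^2$. The matrix whose columns are a basis of this space has $d$ linearly independent rows. Querying the corresponding $d$ pairs determines $Q$. ∎

*Proof of Theorem 1.* Call a round of Phase 1 *successful* if the cluster $C$ of $z$ is in $\mathcal L$ after step 1.

A successful round deletes only points of $C$. Indeed, if $H_S\not\subseteq C$, then the test with $S'=C$ queries a pair from different clusters and does not receive $1$. The round does delete $H_C$, all of whose edges receive $1$. Thus it removes what remains of the component of $z$ in the yes-graph.

As long as all rounds are successful, each cluster is therefore either in $\mathcal L$ or contained in $U$. The next $z$ falls in a cluster $C\subseteq U$ with $|C|<\alpha|U|$ with probability at most $k\alpha$. By Lemma 3, the next round fails with probability at most $(k+1)\alpha$. The probability of any failure is at most $kT(k+1)\alpha\le1/3$.

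If no round fails, then $U$ is empty after at most $kT$ rounds, by Lemma 1(a). Every cluster is then in $\mathcal L$, and Lemma 4 gives the table. Finally, $|\mathcal L|=(kT/\varepsilon)^{O(T)}$, and step 2 uses at most $|\mathcal L|^2$ queries per round. ∎

## Appendix B: Proof of Theorem 2

Lower bounds on lists of candidate centers were studied by Bhattacharya et al. [4], also using partitions of a simplex. Here we must in addition make the answers determine the partition while keeping almost all of them uninformative.

### B.1 The code and the weights

The code comes from Gilbert's greedy argument [7].

**Lemma 5.** *There is a set $\Omega\subseteq\mathbb Z_q^t$ of $N=\lceil q^{t/7}\rceil$ words such that, for distinct $\sigma,\omega\in\Omega$, no residue occurs in more than $3t/4$ coordinates of $\sigma-\omega$.*

*Proof.* Let $Y$ count the occurrences of a fixed residue in a uniform word. Then $\mathbb E[(q+1)^Y]=2^t$, so
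$$\Pr[Y>3t/4]\le\big(2(q+1)^{-3/4}\big)^t\le q^{-t/6}.$$
The last step uses $(q+1)^9\ge2^{12}q^2$ for $q\ge2$. Each chosen word thus excludes at most a $q^{1-t/6}$ fraction of all words. Greedy selection yields at least $q^{t/6-1}\ge N$ words. ∎

Let $M=\lceil K_0Nt^3/\kappa\rceil$, where $K_0\ge1$ is a sufficiently large absolute constant. Put $u=1+1/t$ and $\xi=\kappa/t^2$, and define
$$r(p)=\sqrt{1-1/t+up^2},\qquad\ell(p)=\sqrt u\,(1-p).$$
These will be the distances from a cluster's mean to a spoke and to the hub, when the hub has weight $p$.

**Lemma 6.** *There is a $p$ such that $M(1-p)/t$ is an integer and, with $r=r(p)$ and $\ell=\ell(p)$:*

(i) $\ 1/(2\sqrt t)\le p\le1-\kappa/2$;

(ii) $\ 2-30\xi\le(2\rho r)^2\le2-\xi/\sqrt t$;

(iii) $\ |\ell-\rho r|\ge\xi$;

(iv) $\ cr-\ell\ge\kappa/(64t)$.

*Proof.* Define $p_*>0$ by $r(p_*)^2=1/(2\rho^2)$. This is possible because $2\rho^2-1\le g\le1/(4t)$, which gives
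$$up_*^2=\frac1{2\rho^2}-1+\frac1t\ge\frac3{4t}.$$
We also have $u(1-p_*^2)=2\kappa$. Therefore $1/\sqrt{2t}\le p_*\le1-\kappa/2$.

The function $\ell(p)-\rho r(p)$ has slope at most $-1$, so (iii) fails only on an open interval of length at most $2\xi$. Hence $[p_*-5\xi,\,p_*-\xi]$ contains a closed interval of length $\xi$ on which (iii) holds. Since $t/M\le\xi$, we can choose $p$ in that interval with $M(1-p)/t$ an integer. Property (i) follows.

For (ii), write
$$2-(2\rho r)^2=4\rho^2u\,(p_*+p)(p_*-p),$$
and use $1<4\rho^2u<3$ and $1/\sqrt t\le p_*+p\le2$.

For (iv), let $c_t=\ell(p_*)/r(p_*)$. The identity $2-r(p_*)^2-\ell(p_*)^2=2up_*(1-p_*)$ shows that the value of $s$ at $c_t$ is $\sqrt u\,p_*/r(p_*)\le1$. Thus
$$g(\rho,c_t)=2\rho^2/t>1/(2t),$$
and $c>c_t$ by monotonicity. For $x\in[c_t,c]$ we have $s(x)\le1$, and $s'(x)=-(s(x)/x+1)$ wherever $s(x)>0$. So $|\partial_xg(\rho,x)|\le4/x$. Integrating gives $4\ln(c/c_t)\ge1/(4t)$, whence $c/c_t\ge1+1/(16t)$.

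Finally, $r/r(p_*)\ge1-15/t^2$ by (ii), and $\ell/\ell(p_*)\le1+10/t^2$. Therefore
$$\frac{cr}{\ell}\ge\Big(1+\frac1{16t}\Big)\frac{1-15/t^2}{1+10/t^2}\ge1+\frac1{32t}.$$
Since $\ell\ge\kappa/2$, this proves (iv). ∎

### B.2 A weighted configuration

We first work with weighted points, giving the keys weight zero. Section B.3 turns the configuration into an ordinary set. Define
$$w=\frac{1-p}t,\qquad\lambda=\frac1{16\sqrt t},\qquad b=\frac{(1-p)\lambda}4,\qquad\zeta=\lambda-b,\qquad\Lambda=\frac{\zeta+4b}p.$$
Lemma 6(i) and $t\ge2^{12}$ give
$$\frac\kappa{2t}\le w\le b,\qquad w\le p,\qquad30\xi\le b,\qquad3b\le\zeta,\qquad\lambda\le\Lambda\le\frac14.\tag{4}$$

Let $J=\mathbb Z_q\times\{+,-\}$. For $j\in J$, let $\bar j$ be $j$ with its sign reversed. For $v\in\mathbb Z_q$, let $j+v$ be $j$ with $v$ added to its residue. Take orthonormal vectors $h_j$, $e_{i,j}$, $f$ and $f'$, for $j\in J$ and $i\in[t]$. The points are:

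- the *hubs* $h_j$, each of weight $p$;
- the *spokes* $e_{i,j}$, each of weight $w$;
- for $\sigma\in\Omega$ and $j\in J$, the *keys*
$$a_{\sigma,j}=\lambda\Big(h_j+\sum_{i=1}^te_{i,j+\sigma_i}-\sum_{i=1}^te_{i,\bar j+\sigma_i}\Big)+\Lambda h_{\bar j}+\chi f.$$

The part of a key orthogonal to $f$ has squared norm $(2t+1)\lambda^2+\Lambda^2<1/9$. We choose the common value $\chi>0$ so that $\|a_{\sigma,j}\|^2=1+2\zeta$. The keys are distinct, and any two are within distance $2/3$.

For a secret $\omega\in\Omega$, the clustering $\mathcal C^\omega$ has the $2q$ clusters
$$C_j=\{h_j\}\cup\{e_{i,j+\omega_i}:i\in[t]\}\cup\{a_{\omega,j}\}\cup\{a_{\sigma,\bar j}:\sigma\ne\omega\}.$$
Call the keys $a_{\omega,j}$ *live* and all other keys *idle*. The weighted mean of $C_j$ is
$$\mu_j=ph_j+w\sum_ie_{i,j+\omega_i}.$$

**Admissibility.** Put $\phi_j(x)=\langle x,\mu_j\rangle-(\|x\|^2-1)/2$. Since $r^2=1+\|\mu_j\|^2-2w$,
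$$\|x-\mu_j\|^2=1+\|\mu_j\|^2-2\phi_j(x)=r^2+2\big(w-\phi_j(x)\big).\tag{5}$$
The value of $\phi_j$ is $p$ on $h_j$, $w$ on the spokes of $C_j$, and $0$ on all other hubs and spokes.

For a key $a_{\sigma,l}$, let $\psi$ be the fraction of indices $i$ for which $l+\sigma_i$ and $j+\omega_i$ have the same residue. If $\sigma=\omega$ and $l\in\{j,\bar j\}$, then $\psi=1$. In all other cases $\psi\le3/4$: it is zero if $\sigma=\omega$, and Lemma 5 applies otherwise. Using $tw\lambda=4b$, $p\lambda=\zeta-3b$ and $p\Lambda=\zeta+4b$, we obtain:

| Index $l$ | $\phi_j(a_{\sigma,l})$ | If $\sigma=\omega$ | If $\sigma\ne\omega$ |
|---|---|---|---|
| $j$ | $4b\psi-3b$ | $b$ | $\le0$ |
| $\bar j$ | $4b(1-\psi)$ | $0$ | in $[b,4b]$ |
| other, with the sign of $j$ | $4b\psi-\zeta$ | $\le0$ | $\le0$ |
| other, with the sign of $\bar j$ | $-4b\psi-\zeta$ | $\le0$ | $\le0$ |

Thus $\phi_j\ge w$ on $C_j$, with equality on its spokes, and $\phi_j\le0$ outside $C_j$. By (5), each cluster has radius $r$, and all points outside it are at squared distance at least $r^2+2w$ from its mean. In particular, the clustering is center-based. Lemma 6(ii) gives $r^2<2$, so
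$$\gamma^2r^2\le r^2+6\varepsilon\le r^2+w.$$
This proves the margin property. The hub is at distance $\ell$ from $\mu_j$, so it is a good point by Lemma 6(iv).

**Answers within a cluster.** If $a$ is a key and $y$ is a hub or a spoke, then
$$\|a-y\|^2=2+2\zeta-2\langle a,y\rangle.\tag{6}$$
By Lemma 6(ii) and (4), $2-b\le(2\rho r)^2\le2-\xi/\sqrt t$. The pairs in $C_j$ are therefore answered as follows.

| Pair | Squared distance | Answer |
|---|---|---|
| two spokes, or the hub and a spoke | $2$ | $0$ |
| an idle key and a spoke | $\ge2$ | $0$ |
| an idle key and the hub | $2+2\zeta-2\Lambda\le2-2b$ | $1$ |
| two keys | $\le4/9$ | $1$ |
| the live key and the hub or a spoke | $2-2b$ | $1$ |

The second row holds because $a_{\sigma,\bar j}$ has nonpositive coordinates on all spokes with the sign of $j$.

**Answers between clusters.** The spokes and keys of $C_j$ have $\phi_j\le4b\le\lambda$. By (5), their squared distance from $\mu_j$ exceeds $0.9$, while $(\rho r)^2<1/2$. So the global oracle abstains on every pair from different clusters that contains a spoke or a key. On two hubs it answers $-1$ if $\ell<\rho r$, and $0$ otherwise.

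Every point is at distance at least $\kappa/2$ from its own mean. By (6), all pairwise distances are at most $\sqrt{2+4\lambda}<1.42$. Since $(\nu-1)\kappa/2\ge1.5$, the local oracle abstains on every pair from different clusters.

### B.3 Removing the weights

Replace each hub or spoke $y$ of weight $v\in\{p,w\}$ by the $vM$ distinct points $y+iM^{-2}f'$, for $1\le i\le vM$. Both $wM$ and $pM=M-twM$ are integers. Keep one copy of each key. The resulting set does not depend on $\omega$, and each cluster has $M+N$ points.

Points move by at most $1/M$, and each cluster mean is within $O(N/M)$ of $\mu_j$. Hence all pairwise distances, distances to means and radii change by $O(N/M)=O(\kappa/(K_0t^3))$. So do their squares, since all these quantities are bounded by an absolute constant.

Each comparison in B.2 that decides admissibility, an answer within a cluster, or an answer of the global oracle has slack at least $\kappa/t^3$. For pairs of hubs, this is Lemma 6(iii). Taking $K_0$ large preserves all these comparisons. It also keeps each point at least $0.49\kappa$ from its mean and all pairwise distances below $1.45$, which preserves the answers of the local oracle. Two copies of the same hub or spoke receive $1$.

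If $k$ is odd, add the point $10f$ as a singleton cluster. This preserves admissibility. The local oracle answers $-1$ on every pair of it with another point. The global oracle answers $-1$ when the other point is a copy of a hub and $\ell<\rho r$, and $0$ otherwise.

The final set has $n=\Theta(kM)=\Theta(kt^3q^{t/7}/\kappa)$ points in dimension $2q(t+1)+2$. Each live key receives $1$ against every member of its cluster. The yes-graph therefore has exactly $k$ components, and each $\mathcal C^\omega$ is identifiable.

### B.4 Counting queries

The set of pairs answered $-1$ does not depend on $\omega$. Among pairs without a live key, those answered $1$ are exactly:

- two copies of the same hub or spoke;
- two keys $a_{\sigma,j}$ and $a_{\sigma',j}$ with the same index $j$;
- a key $a_{\sigma,j}$ and a copy of $h_{\bar j}$.

This description does not involve $\omega$ either. So every pair has a *default answer*, which it receives whenever it contains no live key.

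Take a deterministic algorithm that asks at most $\Gamma$ queries, and run it on the default answers, stopping it if it tries to ask more. The keys that it queries belong to at most $2\Gamma$ words. For every other secret, the actual run coincides with this run. The clusterings $\mathcal C^\omega$ are distinct, so the output is correct for at most one of those other secrets.

For uniform $\omega$, the success probability is thus at most $(2\Gamma+1)/N$. Averaging over random bits gives the same bound for randomized algorithms. Success probability $2/3$ requires
$$\Gamma\ge\frac N3-\frac12\ge\frac14\,q^{t/7}.\qquad∎$$

## Appendix C: Proof of Proposition 1

Suppose $c\le2\rho-1$. A good point of $C$ is within $(1+c)r(C)\le2\rho\,r(C)$ of every point of $C$. The yes-graph therefore has $k$ components, and the clustering is identifiable. Also $s\ge1$, so $g>1/2$ and $T=32$. Theorem 1 gives the query bound.

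Now suppose $c>2\rho-1$ and $\gamma\le2\rho$. Choose a rational $c'\in(2\rho-1,c)$. Take a square of side $1+c'$, with weight $1$ on two opposite corners and weight $c'$ on the other two. Cluster it either by rows or by columns.

In both clusterings, each heavy corner is at distance $c'$ from its mean and each light corner is at distance $1$. Points outside a cluster are at distance at least $1+c'>2\rho\ge\gamma$ from its mean. Both clusterings are therefore admissible.

Two opposite corners are separated in both clusterings. The radii and the distances to the means agree, so these corners receive the same answer in both.

Two adjacent corners always receive $0$. If they are in one cluster, this is because $1+c'>2\rho$. If they are separated, the global oracle abstains because one of them is at distance $1>\rho$ from its mean. The local oracle abstains because
$$\frac{1+c'}{c'}<\frac{2\rho}{2\rho-1}\le\frac3\kappa\le\nu-1.$$

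To obtain an unweighted set, replace the corners by proportional numbers of distinct points on short segments perpendicular to the square. Use one pattern for both heavy corners and one for both light corners. Each point still has the same distance to its mean in the two clusterings, and all strict inequalities persist. Pairs from one corner receive $1$. Thus the two answer tables agree. Adding $k-2$ distant singletons gives the statement for every $k$. ∎
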